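# A Lower Bound for Eliminating a Single Disjunctive Fact from Three-Valued Hybrid MKNF Modules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid MKNF knowledge bases combine nonmonotonic rules with an ontology. Killen and You characterized the three-valued models of a disjunctive knowledge base through its head-cuts, the normal programs obtained by keeping one atom from each head. We ask whether the head-cuts can be merged into one normal knowledge base, possibly with new atoms, that has the same outputs on every three-valued input. We show that merging even two head-cuts can be infeasible. There are tight, ontology-free programs of size $m$, whose only disjunctive rule is the fact $a\lor b$, that have normal equivalents, yet every normal equivalent with an empty or propositional Horn ontology has size at least $2^{m^{1/2-o(1)}}$. No complexity assumption is used. On two-valued inputs, two normal rules suffice to replace the fact. We also show that deciding whether a program of this form has a normal equivalent is NEXP-complete. Finally, suppose the normal knowledge base may use any ontology whose entailment relation has polynomial-size circuits. Then all ontology-free programs that have normal equivalents have polynomial-size ones if and only if $\mathrm{NEXP}\subseteq\mathrm{P/poly}$.

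## 1 Introduction

Motik and Rosati [16] used Lifschitz's logic MKNF [14] to join rules and ontologies in one knowledge base, and Knorr et al. [12] gave these hybrid knowledge bases a three-valued semantics. When all rules are normal, the semantics can be described by alternating fixpoints [12]. Liu and You [15] placed this description within approximation fixpoint theory (AFT) [4].

Killen and You [11] brought fixpoint methods to disjunctive rules under the three-valued semantics. They cut every head down to one atom and verify a candidate model by computing a least fixpoint for each admissible head-cut. Their description of a disjunctive knowledge base thus consists of a family of normal ones, each with its own approximator. One would like to shrink this family to a single member, at least when the family is small. We study the smallest case, in which there are two head-cuts, and compare knowledge bases by their outputs on all three-valued inputs.

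Section 2 explains the problem and its relation to earlier work, and Section 3 fixes the definitions. Section 4 proves the main result: for some programs of size $m$ with two head-cuts, a normal equivalent exists but needs size $2^{m^{1/2-o(1)}}$ if its ontology is empty or propositional Horn. Size $2^{O(m)}$ suffices whenever a normal equivalent exists. Section 5 turns to general approximators and ontologies. There we show that the existence of a normal equivalent is NEXP-complete, and that ontologies with small entailment circuits always remove the blow-up exactly if $\mathrm{NEXP}\subseteq\mathrm{P/poly}$. Section 6 discusses the scope of the results.

## 2 Motivation

A stated aim of [11] is to restructure disjunctive knowledge bases so that results on normal ones can be reused. The most direct way to do this is to replace a disjunctive component by a normal one. The atoms that a component reads may be undefined, so the replacement must be correct on undefined inputs too.

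Under two-valued semantics, the known size obstacles come from computational complexity. Eiter et al. [5] show that eliminating disjunction causes a superpolynomial blow-up unless the polynomial hierarchy collapses. They also show that eliminability under strong equivalence is coNP-complete. Head-cycle-free programs incur no such blow-up, since their disjunctions can be shifted into the bodies [1]. Our programs are head-cycle-free, and the test of [11] checks their models with at most two least fixpoints. The complexity of model checking therefore gives no lower bound for them.

We use an idea from hardware design instead. Ikenmeyer et al. [8] proved that a circuit in Kleene's three-valued logic that computes a monotone function without hazards is no smaller than a monotone circuit for it. Friedrichs et al. [6] showed that suitable registers let circuits escape the limits of Kleene's logic. Monotonicity conditions on three-valued input-output behavior go back to Mukaidono [17] and also appear in argumentation [7].

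Lemmas 4.1 and 4.3 adapt these ideas to normal knowledge bases. The separation rests on two further observations. First, a single disjunctive fact lets a program read its entire three-valued input as classical data. Second, a small program can force each of its normal equivalents to compute a function that the program itself only verifies.

## 3 Preliminaries

A knowledge base $\mathcal K=(\mathcal O,\Pi)$ consists of an ontology with first-order translation $\pi(\mathcal O)$ and a finite set of ground, equality-free rules
$$\mathbf K h_1,\dots,\mathbf K h_i\leftarrow \mathbf K p_1,\dots,\mathbf K p_j,\ \mathbf{not}\,n_1,\dots,\mathbf{not}\,n_k\qquad(i\ge1).$$
We omit $\mathbf K$ when writing rules, and denote the three sets of atoms by $head(r)$, $body^+(r)$ and $body^-(r)$. A rule is *normal* if $i=1$, and $\mathcal K$ is normal if all its rules are. The size $|\Pi|$ counts occurrences of atoms, and $\mathsf{KA}$ is the set of atoms in $\Pi$. For $X\subseteq\mathsf{KA}$, let
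$$\mathsf{OB}_X=\{\pi(\mathcal O)\}\cup X,\qquad cl(X)=\{p\in\mathsf{KA}\mid \mathsf{OB}_X\models p\}.$$

We use the semantics of [12] as presented in [11]. The truth values are $\mathbf f<\mathbf u<\mathbf t$, and $\neg$ exchanges $\mathbf t$ and $\mathbf f$. An *MKNF interpretation* is a pair $(M,N)$ of sets of first-order interpretations with $\emptyset\ne N\subseteq M$. In it, $\mathbf Kp$ is true if $p$ holds throughout $M$, false if $p$ fails somewhere in $N$, and undefined otherwise. The value of $\mathbf{not}\,p$ is the negation of this value.

The pair *satisfies* $\mathcal K$ if $\pi(\mathcal O)$ holds throughout $M$ and, in each rule, the maximum value in the head is at least the minimum value in the body. It is an *MKNF model* if, in addition, no other MKNF interpretation $(M',N')$ with $M'\supseteq M$ and $N'\supseteq N$ satisfies $\mathcal K$ when the $\mathbf{not}$-atoms keep their values from $(M,N)$.

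A *partition* is a pair $(T,P)$ with $T\subseteq P\subseteq\mathsf{KA}$. We identify it with the valuation whose true atoms form $T$ and whose non-false atoms form $P$. A partition induced by an MKNF model is simply called a *model*.

**Definition 3.1.** A set $X\subseteq\mathsf{KA}$ is *$Y$-closed* if $cl(X)=X$ and $X$ meets $head(r)$ for every rule $r$ with $body^+(r)\subseteq X$ and $body^-(r)\cap Y=\emptyset$.

The next lemma restates the semantics in these terms.

**Lemma 3.1.** *A partition $(T,P)$ is a model if and only if (a) $T$ is a minimal $P$-closed set, (b) $P$ is a minimal $T$-closed superset of $T$, and (c) $\mathsf{OB}_P$ is consistent.*

*Proof.* Let $Mod(X)$ be the set of interpretations that satisfy $\mathsf{OB}_X$. A partition $(T',P')$ is induced by an MKNF interpretation satisfying the ontology exactly when $cl$ fixes both sets and $\mathsf{OB}_{P'}$ is consistent. The largest such interpretation is $(Mod(T'),Mod(P'))$. If the $\mathbf{not}$-atoms are evaluated in $(T,P)$, such a partition satisfies the rules exactly when $T'$ is $P$-closed and $P'$ is $T$-closed.

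An MKNF model that induces $(T,P)$ must therefore equal $(Mod(T),Mod(P))$. The proper enlargements of this pair that satisfy the ontology induce exactly the componentwise smaller partitions fixed by $cl$. So $(T,P)$ is a model if and only if (c) holds and $(T,P)$ is componentwise minimal among the partitions $(T',P')$ with $T'$ $P$-closed and $P'$ $T$-closed.

A smaller such partition violates (a) if $T'\neq T$, and (b) otherwise. Conversely, a smaller set $X$ in (a) or (b) gives the smaller partition $(X,P)$ or $(T,X)$. ∎

A program is *tight* if its atoms can be linearly ordered so that, in each rule, the positive body atoms precede all head atoms. The following is a three-valued form of the usual characterization of tight programs by support [13].

**Lemma 3.2.** *Let $\Pi$ be tight. A valuation $v$ is a model of $(\emptyset,\Pi)$ if and only if it satisfies all rules and every non-false atom $p$ is supported. This means that some rule has $p$ in its head, has body value $v(p)$, and has all other head values below $v(p)$. For $d\in\mathsf{KA}$, the models of $(\{\neg d\},\Pi)$ are those of $(\emptyset,\Pi)$ in which $d$ is false.*

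*Proof.* ($\Rightarrow$) Let $v=(T,P)$. If $p\in T$, then $T\setminus\{p\}$ is not $P$-closed, and a rule witnessing this supports $p$. If $p\in P\setminus T$, then $P\setminus\{p\}$ is not $T$-closed. A witnessing rule has a non-false body, and $p$ is its only non-false head atom. The rule is satisfied, so its body is undefined and it supports $p$.

($\Leftarrow$) Since $v$ satisfies the rules, $T$ is $P$-closed and $P$ is $T$-closed. If $X\subsetneq T$, the rule supporting the first atom of $T\setminus X$ shows that $X$ is not $P$-closed. If $T\subseteq X\subsetneq P$, the rule supporting the first atom of $P\setminus X$ shows that $X$ is not $T$-closed.

Under $\{\neg d\}$, condition (c) says $d\notin P$, and $cl$ fixes every set without $d$. ∎

In particular, an atom that heads only normal rules takes the maximum of their body values, or $\mathbf f$ if there are none. We call this its *equation*.

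We compare knowledge bases through inputs, outputs and hidden atoms, as is customary for two-valued modules [10].

**Definition 3.2.** A *module* is a knowledge base $\mathcal K$ with disjoint nonempty sets $In,Out\subseteq\mathsf{KA}$. An *input* is a valuation $\nu$ of $In$. The knowledge base $\mathcal K[\nu]$ adds the rule $x\leftarrow$ for each $x$ with $\nu(x)=\mathbf t$, and $x\leftarrow\mathbf{not}\,x$ for each $x$ with $\nu(x)=\mathbf u$. The *behavior* of $\mathcal K$ is
$$\{(\nu,v|_{Out})\mid v\text{ is a model of }\mathcal K[\nu]\}.$$
Modules with the same $In$ and $Out$ are *equivalent* if they have the same behavior. A *two-cut program* is a tight module with an empty ontology whose only non-normal rule is a fact $a,b\leftarrow$.

Equivalent modules may differ in their hidden atoms, their ontologies and their numbers of models.

The *precision order* $\le_p$ places $\mathbf u$ below the incomparable values $\mathbf t$ and $\mathbf f$, and extends pointwise to valuations. We write $\bot$ for an everywhere undefined valuation. The *code* of a valuation has two bits for each atom $x$: the bit $x^{\mathbf t}$ says that $x$ is true, and $x^{\mathbf f}$ says that $x$ is false.

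Circuits have fan-in two, and their size includes their input gates. Monotone circuits use only $\land$, $\lor$ and constants. We write $\mathrm{mon}(F)$ for the least size of a monotone circuit for $F$.

**Definition 3.3.** The *cost* of a module is $|\Pi|$ plus the least size of a circuit computing $cl$ on characteristic vectors. Its *monotone cost* is defined in the same way with monotone circuits.

Suppose that the ontology is empty or propositional Horn, and that rules and ontology have total size $s$. Forward chaining shows that the monotone cost is $O(s^2)$. Here a violated negative clause switches on all outputs of $cl$.

## 4 A Lower Bound for Two Head-Cuts

We begin with a property of all normal modules. Throughout, $R$ is a set of pairs $(\nu,\mu)$ of valuations of $In$ and $Out$.

**Definition 4.1.** A *selection* of $R$ through $(\nu_0,\mu_0)$ is a $\le_p$-monotone map $\sigma$, defined on all $\nu\ge_p\nu_0$, such that $\sigma(\nu_0)=\mu_0$ and every pair $(\nu,\sigma(\nu))$ lies in $R$.

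Intuitively, a selection keeps answering as the input becomes more precise and never withdraws an answer.

**Lemma 4.1.** *Through every pair in the behavior of a normal module there is a selection $\sigma$ of that behavior. If the module has cost $s$, a circuit of size $O(s^3)$ computes the code of $\sigma(\nu)$ from the code of $\nu$. If it has monotone cost $s$, a monotone circuit of size $O(s^3)$ does so.*

*Proof.* The rules are normal, so each $X$ has a least $Y$-closed superset $\Gamma(X,Y)$. This set is monotone in $X$ and antimonotone in $Y$. Let $T_\nu$ and $P_\nu$ be the sets of true and non-false atoms of $\nu$, and put
$$S_\nu(T,P)=\big(\Gamma(T_\nu,P),\ \Gamma(P_\nu,T)\big).$$
This operator maps partitions to partitions. It is $\le_p$-monotone in both $\nu$ and $(T,P)$.

We claim that a partition is a model of $\mathcal K[\nu]$ exactly when it is a fixpoint of $S_\nu$ and $\mathsf{OB}_P$ is consistent. A set is $Y$-closed in $\mathcal K[\nu]$ exactly when it is $Y$-closed in $\mathcal K$ and contains $T_\nu\cup(P_\nu\setminus Y)$. Condition (b) of Lemma 3.1 thus reads $P=\Gamma(T\cup P_\nu,T)$. Either side of the claim implies $P_\nu\subseteq P$, and then (a) reads $T=\Gamma(T_\nu,P)$. This gives $T\subseteq\Gamma(P_\nu,T)$, so (b) becomes $P=\Gamma(P_\nu,T)$. The claim follows.

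Let $(T_0,P_0)$ be a model of $\mathcal K[\nu_0]$ with output $\mu_0$, and let $\nu\ge_p\nu_0$. Then
$$(T_0,P_0)=S_{\nu_0}(T_0,P_0)\le_p S_\nu(T_0,P_0).$$
The iterates of $S_\nu$ from $(T_0,P_0)$ therefore increase in precision, and they reach a fixpoint $(T,P)$ within $|\mathsf{KA}|$ steps. Since $P\subseteq P_0$, the set $\mathsf{OB}_P$ is consistent, so $(T,P)$ is a model of $\mathcal K[\nu]$. Let $\sigma(\nu)$ be its output. Each iterate is monotone in $\nu$, so $\sigma$ is a selection.

To compute $\Gamma(X,Y)$, start from $X$ and alternately apply $cl$ and the rules whose negative bodies avoid $Y$. This takes $O(s)$ rounds of $O(s)$ gates. At most $s$ applications of $S_\nu$ then take $O(s^3)$ gates.

Suppose that the circuit for $cl$ is monotone. Then the circuit for $\Gamma(X,Y)$ is monotone in the bits of $X$ and of the complement of $Y$. So the true atoms of $S_\nu(T,P)$ are computed monotonically from the true atoms of $\nu$ and the false atoms of $(T,P)$. The dual circuit, with $\land,\lor$ and $0,1$ exchanged, computes the complement of $\Gamma(P_\nu,T)$ from the false atoms of $\nu$ and from $T$. Hence the whole circuit is monotone. ∎

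**Example 1.** Take input $x$, output $a$ and the rules
$$a,b\leftarrow\qquad\qquad b\leftarrow x.$$
If $x$ is undefined, there is a model with $a$ true and $b$ undefined. If $x$ is true, then $b$ is true, so $a$ has no support and is false. No selection passes through $(\mathbf u,\mathbf t)$, and the module has no normal equivalent with any ontology.

Here the truth of $a$ certifies that $b$ is not true. We now show that one such certificate is enough to read any number of inputs.

A circuit $C$ *describes* $R$ if its input gates are the code bits $x^{\mathbf t},x^{\mathbf f}$ for $x\in In\cup Out$ together with some witness bits, and it accepts a setting of the code bits for some witness exactly when that setting encodes a pair in $R$. We take all internal gates to be NAND gates, and regard every gate as a new atom. The *frame* of $C$ consists of the following rules.

1. For each input gate $g$: $\quad g\leftarrow\mathbf{not}\,\bar g,\qquad \bar g\leftarrow\mathbf{not}\,g,\qquad g^*\leftarrow g,\qquad g^*\leftarrow\mathbf{not}\,g$.
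2. For each gate $g=\mathrm{NAND}(g_1,g_2)$: $\quad g\leftarrow\mathbf{not}\,g_1,\qquad g\leftarrow\mathbf{not}\,g_2$.
3. For each $x\in In$: $\quad x^*\leftarrow x^{\mathbf t},x;\qquad x^*\leftarrow x^{\mathbf f},\mathbf{not}\,x;\qquad x^*\leftarrow\mathbf{not}\,x^{\mathbf t},\mathbf{not}\,x^{\mathbf f}$.
4. One rule with head $ok$, whose body consists of $a$, the output gate of $C$ and all starred atoms.
5. For each $y\in Out$: $\quad y\leftarrow\mathbf{not}\,y,\ \mathbf{not}\,\bar y$.

We will extend the frame in two ways. Both extensions are tight and have no input atom in a head. By Lemma 3.2, their models under $\nu$ agree with $\nu$ on $In$. We record two consequences of the equations.

**(A)** For a fixed input $\nu$, any choice of values for $a$ and the input gates extends uniquely to a solution of the equations of rules 1–4. In this solution, $ok$ is true exactly when

- $a$ is true,
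- the input gates are two-valued and accepted by $C$, and
- the pair $(\nu_0,\mu_0)\in R$ that they encode, called the *guess*, satisfies $\nu_0\le_p\nu$.

Indeed, $g^*$ is true exactly when $g$ is two-valued. If all input gates are two-valued, rules 2 evaluate $C$. For an accepted guess, $x^*$ is true exactly when $\nu_0(x)\le_p\nu(x)$.

**(B)** Let $\alpha$ be the maximum body value of the rules for $y\in Out$ other than rule 5, and let $\beta=v(\bar y)$. The equation of $y$ is $v(y)=\max(\alpha,\min(\neg v(y),\neg\beta))$. Its unique solution is $\mathbf t$ if $\alpha=\mathbf t$, is $\mathbf f$ if $\alpha=\mathbf f$ and $\beta=\mathbf t$, and is $\mathbf u$ if neither $\alpha$ nor $\beta$ is $\mathbf t$.

To *guard* an extension of the frame, we add the rule $d\leftarrow\mathbf{not}\,ok$ and the ontology $\{\neg d\}$. By Lemma 3.2, this keeps exactly the models in which $ok$ is true. We write $R^\bot$ for $R$ together with all pairs $(\nu,\bot)$.

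**Lemma 4.2.** *If $C$ describes $R$, one can construct in polynomial time a two-cut program $D(C)$ of size $O(|C|)$ with behavior $R^\bot$. Its guarded version has behavior $R$.*

*Proof.* Add to the frame the fact $a,b\leftarrow$ and, for $x\in In$ and $y\in Out$, the rules
$$b\leftarrow x,\mathbf{not}\,x^{\mathbf t}\qquad b\leftarrow\mathbf{not}\,x,\mathbf{not}\,x^{\mathbf f}\qquad y\leftarrow ok,y^{\mathbf t}\qquad \bar y\leftarrow ok,y^{\mathbf f}.$$

Consider a model under input $\nu$. If $ok$ is not true, the output is $\bot$ by (B). Suppose that $ok$ is true, with guess $(\nu_0,\mu_0)$. Then $a$ is true, and only the disjunctive fact can support it. So $b$ is not true, and no normal rule for $b$ has a true body. This says that $\nu\le_p\nu_0$, and (A) gives $\nu=\nu_0$. By (B), the output is $\mu_0$. Thus the input-output pair lies in $R$.

Conversely, let $(\nu,\mu)\in R$. Set the input gates to its code and an accepted witness. Make $a$ true and give $b$ the maximum value of its normal bodies, which is not $\mathbf t$. Extend by (A) and (B). By Lemma 3.2 the result is a model, with $ok$ true and output $\mu$. Finally, for any $\nu$, making $a$ false and $b$ true gives a model with output $\bot$. ∎

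**Example 2.** Shift the fact in $D(C)$, that is, replace it by $a\leftarrow\mathbf{not}\,b$ and $b\leftarrow\mathbf{not}\,a$. Now $a$ can be true exactly when the other bodies for $b$ are all false. When the input and the guess are two-valued, this is the same as none of them being true. The proof above then applies unchanged, so the shifted program has the same outputs as $D(C)$ on every two-valued input.

The next lemma supplies the normal equivalents whose size we will bound.

**Lemma 4.3.** *Suppose that there is a selection of $R$ through each of its pairs. Then a normal, ontology-free module of size $2^{O(|In|+|Out|)}$ has behavior $R^\bot$, and its guarded version has behavior $R$.*

*Proof.* Let $C$ describe $R$. A circuit built from the truth table is small enough. For $i\in R$, let $\sigma_i$ be a selection through $i$. Let $[i]$ contain $g$ for each code gate $g$ that is 1 in the code of $i$, and $\bar g$ for each that is 0. For an input $\nu'$, let $[\nu']$ contain $x$ if $\nu'(x)=\mathbf t$, and $\bar x$ if $\nu'(x)=\mathbf f$.

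Add to the frame the fact $a\leftarrow$ and the rules $\bar x\leftarrow\mathbf{not}\,x$ for $x\in In$. For all $i\in R$, all $\nu'$ in the domain of $\sigma_i$ and all $y\in Out$, also add
$$y\leftarrow ok,[i],[\nu']\ \ \text{ if }\sigma_i(\nu')(y)=\mathbf t,\qquad\quad \bar y\leftarrow ok,[i],[\nu']\ \ \text{ if }\sigma_i(\nu')(y)=\mathbf f.\tag{$*$}$$

Consider a model under input $\nu$. If $ok$ is not true, the output is $\bot$. Otherwise let $i$ be the guess. By (A), $\nu$ is in the domain of $\sigma_i$. The rules $(*)$ for other pairs have false bodies. The body of a rule for $i$ and $\nu'$ is true exactly when $\nu'\le_p\nu$, and it is false unless $\nu$ and $\nu'$ have a common upper bound. We apply (B) in three cases.

- If $\sigma_i(\nu)(y)=\mathbf t$, the rule with $\nu'=\nu$ gives $\alpha=\mathbf t$.
- If $\sigma_i(\nu)(y)=\mathbf f$, then likewise $\beta=\mathbf t$. Also $\alpha=\mathbf f$, since otherwise $\sigma_i$ would make $y$ both true and false at a common upper bound.
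- If $\sigma_i(\nu)(y)=\mathbf u$, then by monotonicity neither $\alpha$ nor $\beta$ is $\mathbf t$.

So the output is $\sigma_i(\nu)$, and the pair lies in $R$. Every pair of $R$ is obtained by guessing that pair. The output $\bot$ is obtained by leaving the input gates undefined. ∎

By Lemmas 4.1 and 4.3, a module has a normal equivalent exactly when there is a selection through every pair of its behavior. If its rules have size $m$, it then has one of size $2^{O(m)}$ with ontology $\{\neg d\}$.

We can now prove the lower bound. A *verifier* for a Boolean function $F$ is a circuit $V$ such that $F(x)=1$ if and only if $V(x,z)=1$ for some $z$.

**Theorem 4.4.** *Let $F$ be a nonconstant monotone Boolean function with a verifier of size $m$. There is a two-cut program of size $O(m)$ that is equivalent to a normal, ontology-free module, and all of whose normal equivalents have monotone cost $\Omega(\mathrm{mon}(F)^{1/3})$.*

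*Proof.* Let $In$ contain one atom for each input of the verifier $V(x,z)$, and let $Out=\{e,y\}$. We write an output as the pair of values of $e$ and $y$. Call an input *marked* if $V$ accepts the string that has ones exactly at its true atoms. Define
$$R=\{(\nu,(\mathbf t,\mathbf t))\mid \nu'\le_p\nu\text{ for some marked }\nu'\}\ \cup\ \{(\nu,(\mathbf t,\mathbf u))\mid\nu\text{ is not marked}\}.$$
A circuit $C$ of size $O(m)$ describes $R$, using $\nu'$ as its witness and two copies of $V$. The program is $D(C)$, whose behavior is $R^\bot$.

We first give selections of $R$. Through $(\nu_0,(\mathbf t,\mathbf t))$, take the constant map. Through $(\nu_0,(\mathbf t,\mathbf u))$, map $\nu$ to $(\mathbf t,\mathbf t)$ if some marked $\nu'$ satisfies $\nu_0\le_p\nu'\le_p\nu$, and to $(\mathbf t,\mathbf u)$ otherwise. This map is monotone and has the required value at the unmarked input $\nu_0$. It stays in $R$ because in the second case $\nu$ is itself unmarked. Lemma 4.3 now gives a normal, ontology-free equivalent.

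Next, consider any normal equivalent, of monotone cost $s$. Since $F(0,\dots,0)=0$, the input $\bot$ is unmarked. Lemma 4.1 gives a selection $\sigma$ of $R^\bot$ through $(\bot,(\mathbf t,\mathbf u))$, defined on all inputs and computed by a monotone circuit of size $O(s^3)$.

By monotonicity, $\sigma$ always makes $e$ true, so it stays in $R$. It must therefore make $y$ true at every marked input, and hence at every input above a marked one. At all other inputs, $R$ does not allow $y$ to be true. So $\sigma(\nu)(y)=\mathbf t$ exactly when $\nu$ lies above a marked input.

For a bit string $x$, let $\nu_x$ make all $z$-atoms true, and make the $j$-th $x$-atom true if $x_j=1$ and undefined otherwise. Then $\nu_x$ lies above a marked input exactly when $V(x',z)=1$ for some $x'\le x$ and some $z$. Since $F$ is monotone, this means $F(x)=1$.

The code of $\nu_x$ consists of the bits of $x$ and constants. The output $y^{\mathbf t}$ of the circuit for $\sigma$ thus computes $F$, and $\mathrm{mon}(F)=O(s^3)$. ∎

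To apply the theorem we use a result of Cavalar, Kumar and Rossman [3]. For a prime $n$ and a polynomial $q$ over $\mathbb F_n$, let $S_q=\{q(1),\dots,q(k)\}$. The Harnik–Raz function accepts a set $x\subseteq\mathbb F_n$ if $S_q\subseteq x$ for some $q$ of degree less than $c$ with $|S_q|\ge k/2$. They prove that, for suitable $c\le k=O(\sqrt n)$, this function needs monotone circuits of size $2^{n^{1/2-o(1)}}$.

**Corollary 4.5.** *For infinitely many $m$ there is a two-cut program of size $m$ that has a normal, ontology-free equivalent, but whose normal equivalents all have monotone cost at least $2^{m^{1/2-o(1)}}$. In particular, those with an empty or propositional Horn ontology have total size at least $2^{m^{1/2-o(1)}}$.*

*Proof.* By Theorem 4.4 and the remark after Definition 3.3, it suffices to give a verifier of size $n(\log n)^{O(1)}$ for the Harnik–Raz function.

The witness consists of $q$ and the settings of a permutation network with $O(n\log n)$ switches [2], which rearranges the $n$ records $(j,x_j)$. The verifier computes $q(1),\dots,q(k)$ with $O(kc)$ field operations. With $O(k^2)$ comparisons, it checks that at least $k/2$ of these values are distinct, and that each value $j$ occurs as $(j,1)$ among the first $k$ records. Each switch, operation and comparison takes $(\log n)^{O(1)}$ gates. ∎

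A lower bound also holds when there is no choice between models. Tardos [20] showed that some monotone functions in P need monotone circuits of size $2^{n^{\Omega(1)}}$. Sheshadri [19, Theorem 4] gives a monotone family on $n$ bits, in logspace-uniform $\mathrm{NC}^2$, that needs size $2^{\Omega(\sqrt n)}$.

**Corollary 4.6.** *There are tight modules with $n$ inputs, size $n^{O(1)}$, ontology $\{\neg d\}$ and the single disjunctive rule $a,b\leftarrow$ that have exactly one model under each input. They have normal equivalents, all of which have monotone cost $2^{\Omega(\sqrt n)}$.*

*Proof.* Let $F$ be the function of [19]. Let $\hat F(\nu)$ be $\mathbf t$ if $F$ accepts the set of true atoms of $\nu$, $\mathbf f$ if $F$ rejects the set of non-false atoms, and $\mathbf u$ otherwise. The graph of $\hat F$ is described by a polynomial-size circuit $C$ without witness bits. Take the guarded version of $D(C)$. By the proof of Lemma 4.2, the input determines the guess, and with it the whole model.

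Since $\hat F$ is $\le_p$-monotone, its restrictions are selections, and Lemma 4.3 gives a normal equivalent. The only selection through $(\bot,\hat F(\bot))$ is $\hat F$. By Lemma 4.1, a normal equivalent of monotone cost $s$ therefore gives a monotone circuit of size $O(s^3)$ for $F$. ∎

## 5 Relationship with General Approximators and Ontologies

Each model of a disjunctive knowledge base is a model of one of its induced normal knowledge bases [11, Corollary 4.2]. It is therefore a stable fixpoint of that knowledge base's approximator [15]. Two approximators thus cover a two-cut program.

One might try to capture its behavior with a single approximator that does not arise from rules. The argument of Section 4 applies to the stable revision operator of such an approximator, provided that it preserves consistency and depends monotonically on the input.

**Proposition 5.1.** *Let $A\supseteq Out$ be a set of at most $s$ atoms. For each input $\nu$, let $S_\nu$ map partitions of $A$ to partitions of $A$. Suppose that one monotone circuit of size $s$ computes the code of $S_\nu(T,P)$ from the codes of $\nu$ and $(T,P)$. If the fixpoints of the operators $S_\nu$, restricted to $Out$, give the behavior of the program in Theorem 4.4, then $s=\Omega(\mathrm{mon}(F)^{1/2})$.*

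*Proof.* The circuit makes $S_\nu(T,P)$ $\le_p$-monotone in both arguments. Start from a fixpoint of $S_\bot$ with output $(\mathbf t,\mathbf u)$ and apply $S_\nu$ $s$ times. As in Lemma 4.1, this gives a selection, now with a monotone circuit of size $O(s^2)$. As in Theorem 4.4, that circuit computes $F$. ∎

A tractable ontology may have small cost and large monotone cost, so the bounds above do not cover it. To treat such ontologies, we construct programs whose selections encode exponentially long computations.

We use the succinct form of the Cook–Levin theorem [18]. Fix a nondeterministic exponential-time machine. From a word $w$, one can compute in polynomial time a circuit that maps each $c\in\{0,1\}^n$ to the $c$-th clause of a 3-CNF $\varphi_w$, whose variables are also indexed by $\{0,1\}^n$. The formula is satisfiable exactly when $w$ is accepted. Every satisfying assignment contains an accepting tableau, at indices computable in polynomial time. Padding short clauses with dummy variables in all sign patterns, we may assume that each clause has three distinct variables.

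**Lemma 5.2.** *From $w$ one can compute in polynomial time a two-cut program $D_w$ with the following properties. If $\varphi_w$ is satisfiable, then $D_w$ has a normal, ontology-free equivalent. If $D_w$ has a normal equivalent of cost $s$, then a circuit of size $O(s^3)$ computes a satisfying assignment of $\varphi_w$, as a function of the variable index.*

*Proof.* Let $In$ consist of two blocks of $n$ atoms. When two-valued, the first block names a clause and the second names a variable. Let $Out=\{e,y_1,y_2,y_3,y\}$. Let $R$ contain the pairs in which $e$ is true and the following hold.

1. If a clause is named, then $y_1,y_2,y_3$ are two-valued and, as values of its variables, satisfy it. Otherwise all three are undefined.
2. If a variable is named, then $y$ is two-valued. Otherwise it is undefined.
3. If a clause and its $l$-th variable are both named, then $y$ and $y_l$ agree.

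A circuit $C$ that describes $R$ can be built in polynomial time. Put $D_w=D(C)$.

Suppose that $G$ satisfies $\varphi_w$. By Lemma 4.3, it suffices to find a selection through each $(\nu_0,\mu_0)\in R$. We let $y_1,y_2,y_3$ depend only on the first block and $y$ only on the second. Each stays undefined until its block is two-valued, which ensures monotonicity.

- If $\nu_0$ names neither a clause nor a variable, answer according to $G$.
- If it names only a clause, keep the values of $y_1,y_2,y_3$. Answer a variable of that clause by its value there, and any other variable by $\mathbf f$.
- If it names only a variable, keep the value of $y$. Answer each clause by a fixed satisfying assignment compatible with that value. One exists because the clause has three distinct variables.
- If it names both, then $\nu_0$ is maximal and there is nothing to extend.

Now suppose that $D_w$ has a normal equivalent of cost $s$. Apply Lemma 4.1 to the input $\bot$ and the output in which $e$ is true and the other atoms are undefined. The resulting selection $\sigma$ keeps $e$ true, so it stays in $R$. Let $G(j)$ be the value that $\sigma$ gives to $y$ when the first block is entirely undefined and the second names $j$. Then $G$ has a circuit of size $O(s^3)$.

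Take any clause $c$. On the input that names $c$ and leaves the second block entirely undefined, $\sigma$ gives values $y_1,y_2,y_3$ that satisfy $c$. Let $j$ be the $l$-th variable of $c$. The input that names both $c$ and $j$ lies above this input and above the input defining $G(j)$. By monotonicity and condition 3, $G(j)$ is the value of $y_l$. Hence $G$ satisfies $c$. ∎

**Theorem 5.3.** *Deciding whether an ontology-free module is equivalent to some normal module is NEXP-complete. Hardness holds for two-cut programs.*

*Proof.* Hardness follows from Lemma 5.2. For membership, compute the behavior in exponential time by Lemma 3.1. Guess a table of values $\sigma_i(\nu)(y)$, indexed by all input-output pairs $i$, inputs $\nu$ and output atoms $y$. Check that it gives a selection through each pair $i$ of the behavior, and that all unused entries are $\mathbf u$. The table has exponential size, and the test is correct by Lemmas 4.1 and 4.3. ∎

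We also need the easy witness lemma [9, 21]. It states that if $\mathrm{NEXP}\subseteq\mathrm{P/poly}$, then for every exponential-time verifier of a language in NEXP, each yes-instance has an accepted witness that is the truth table of a polynomial-size circuit.

**Theorem 5.4.** *The following are equivalent.*

1. $\mathrm{NEXP}\subseteq\mathrm{P/poly}$.
2. *There is a polynomial $p$ such that every ontology-free module of size $m$ that has a normal equivalent has one with a propositional ontology, and with total size and cost at most $p(m)$.*
3. *There is a polynomial $p$ such that every two-cut program of size $m$ that has a normal equivalent has one, with any ontology, of cost at most $p(m)$.*

*Proof.* ($1\Rightarrow2$) Let $R$ be the behavior of the module. Membership of a pair in the behavior of a given module is decidable in exponential time, so a polynomial-size circuit $C$ describes $R$. The easy witness lemma, applied to the verifier of Theorem 5.3, gives a polynomial-size circuit $W$ for a table of selections.

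Form the guarded module of Lemma 4.3 from $C$ and these selections. Apart from the rules $(*)$, it has polynomial size. We move those rules into the ontology.

Let $Z$ be the set of atoms in their bodies. For $h$ of the form $y$ or $\bar y$ with $y\in Out$, and $X\subseteq Z$, let $\psi_h(X)$ say that $X$ contains the body of a rule $(*)$ with head $h$. This function is monotone. It is an NP property of $(W,h,X)$, so by statement 1 it has a polynomial-size circuit.

Delete the rules $(*)$. Introduce a new variable $z'$ for each $z\in Z$, and add the axioms
$$z\supset z'\qquad\text{and}\qquad\psi_h\big((z')_{z\in Z}\big)\supset h.$$
Here $\psi_h$ is written with one new variable and one defining equivalence for each gate. For $X\subseteq\mathsf{KA}$ with $d\notin X$, the set $\mathsf{OB}_X$ is consistent and
$$cl(X)=X\cup\{h\mid\psi_h(X\cap Z)\}.$$
The atoms on the right are entailed because $\psi_h$ is monotone. No others are entailed, because making exactly these atoms of $\mathsf{KA}$ true and setting $z'=z$ extends to a model of the axioms. This uses the fact that no $h$ lies in $Z\cup\{d\}$.

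The $Y$-closed sets that omit $d$ are therefore unchanged under every input. By Lemma 3.1, so are the models. The displayed formula, together with $cl(X)=\mathsf{KA}$ when $d\in X$, also gives a polynomial-size circuit for $cl$.

($2\Rightarrow3$) This is immediate.

($3\Rightarrow1$) Fix a nondeterministic exponential-time machine. By Lemma 5.2, whenever it accepts $w$, some satisfying assignment of $\varphi_w$ has a circuit of size polynomial in $|w|$. Trying all circuits of that size takes deterministic exponential time. Hence $\mathrm{NEXP}=\mathrm{EXP}$.

Now let $L\in\mathrm{EXP}$. Consider the deterministic machine that, on input $1^k$, writes the truth table of $L$ on words of length $k$ and accepts. Its unique tableau has a circuit of size polynomial in $k$. Restricting that circuit to the last row decides $L$ on words of length $k$. Hence $\mathrm{EXP}\subseteq\mathrm{P/poly}$. ∎

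## 6 Discussion

The family of normal knowledge bases in the characterization of Killen and You cannot in general be compressed to one small equivalent module with a propositional Horn ontology. This holds even when the family has two members, the program is tight and has no ontology, and a normal equivalent is known to exist. The obstacle is therefore separate from the cost of enumerating head-cuts. For ontologies with small entailment circuits, Theorem 5.4 shows that a superpolynomial lower bound is equivalent to $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$.

The results concern replacements that keep the same three-valued input and output atoms. Example 2 shows that our programs can be shifted if only two-valued inputs matter. The results also do not apply to translations that re-encode each input as two classical atoms, such as the unfolding of partiality by Janhunen et al. [22].

A gap remains between the lower bound $2^{m^{1/2-o(1)}}$ and the upper bound $2^{O(m)}$. Theorem 4.4 loses only constant factors in the program size and in the exponent. Any stronger monotone lower bound, measured against the size of a verifier, would therefore carry over directly.
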